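# Classifier Calibration: Which Kernels Preserve Discrimination?

Claude

*Autonomous unpublished manuscript*

## Abstract

A post-processing method for calibration is useful only if it leaves the classifier's ability to separate the classes intact. Naeini, Cooper and Hauskrecht gave a worst-case guarantee of this kind for histogram binning. They proposed kernel density estimation (KDE) as a smooth replacement, and left both its theory and its multi-class extension open.

In this paper we determine exactly which kernels admit such a guarantee. KDE calibration preserves the area under the ROC curve, uniformly over distributions, if and only if the kernel is *memoryless*, meaning that it is the density of a Lévy process stopped at an exponential time. The same condition is necessary and sufficient for preserving the value of every threshold decision, and for avoiding overconfidence. The Laplace kernel is memoryless, and on ranks it loses $O(N^{-1/3})$ in AUC with no assumption on the scores. The Gaussian, boxcar, Epanechnikov and tricube kernels all fail, and the first two can be wrong on nearly every instance. Even the best bandwidth leaves them with a regret that decays only logarithmically. The same condition governs proper losses in every dimension. With three or more classes it excludes every bounded kernel, while a singular kernel succeeds.

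## 1 Introduction

Predicted probabilities are used in two ways. Their order determines which cases receive attention first, and their values determine whether an action is worth its cost. Post-processing methods try to correct the values of a trained classifier without damaging its ability to order cases. Nothing is known in advance about how the scores of a classifier relate to its labels, so a guarantee should hold uniformly over distributions.

Histogram binning [2] has guarantees of this form. Naeini, Cooper and Hauskrecht [1] bounded its calibration error, and showed that $B$ equal-frequency bins lose $O(1/B)$ in AUC in large samples. Later work gave finite-sample calibration bounds [3, 4], bounds on sharpness under monotonicity [5], and a proof that isotonic regression keeps the convex hull of the empirical ROC curve [6].

The authors of [1] also observed that binning is Bayes' rule applied to two histogram density estimates. Replacing the histograms by kernel estimates gives the Nadaraya–Watson estimator. They found that the usual kernels behaved alike in experiments, and asked for theorems like those they had for binning.

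The classical theory of kernel rules does not answer this question. All the usual kernels are consistent for each *fixed* distribution [7], but the known uniform bounds need assumptions such as smoothness of the regression function. Recent work avoids such assumptions by adding noise at prediction time. This makes calibration error measurable [8, 9] and yields guarantees for decision making [10, 11]. The small effect of the noise on AUC is an empirical finding in [9], and [11] shows that the noise cannot be dropped for general smoothly calibrated predictors. We know of no distribution-free guarantee on the discrimination of the kernel rule itself.

The difficulty is that KDE estimates the Bayes rule for a *noisy* score, and this rule is then applied to the *clean* score. One would expect removing the noise to help. We show that it always does when the noise is geometrically infinitely divisible [12]. For every other kernel, the rule can do worse than a constant guess. Thus the shape of the kernel, which is usually regarded as affecting only constants, decides whether a worst-case guarantee exists at all.

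Several ingredients are classical. For two actions, the inequality in Theorem 3.1 is a form of Kato's inequality [13]. Our converse follows the route from maximum principles to Markov resolvents that is familiar in potential theory [14, 15]. Resolvent kernels have also appeared in a model of data augmentation [16]. The use of anti-concentration to show that one sample point rarely changes a kernel rule goes back to [17]. Our contribution is to show that the resolvent structure is exactly what a kernel classifier needs, and to prove the resulting finite-sample bounds and impossibility theorems.

Section 2 fixes notation. Section 3 states the theorems for binary classifiers. Section 4 treats the choice of kernel, the multi-class problem and the choice of bandwidth. Section 5 gives two examples, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Notations and Assumptions

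A fixed classifier gives a score $Y\in[0,1]$ to an instance with label $Z\in\{0,1\}$. The calibration set consists of $N$ independent copies $(Y_i,Z_i)$, which are independent of the test instance $(Y,Z)$. We use the following notation.

- $\eta(y)=\mathbb P(Z=1\mid Y=y)$, and $\rho=\min_z\mathbb P(Z=z)$ is assumed positive.
- $\mathcal P_M$ is the set of distributions for which $\rho\ge1/4$ and $Y$ has a density bounded by $M$. The function $\eta$ is arbitrary. In $\mathcal P_1$ the scores are uniform.
- A *kernel* $K$ is a symmetric probability density on $\mathbb R^d$, with characteristic function $\widehat K$. Unless stated otherwise, $d=1$.
- For a bandwidth $h\in(0,1]$, $K_h(x)=h^{-d}K(x/h)$.
- $\xi$ has density $K$ and is independent of everything else. The *blurred score* is $\tilde Y=Y+h\xi$.
- $b(h)=\mathbb E\min(1,h|\xi|)$, which tends to $0$ with $h$.
- A deterministic sequence $h=h_N$ is *admissible* if $h\to0$ and $Nh^d\to\infty$.
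- $C$ is a constant that may change from line to line.

The KDE calibration map of [1], with a common bandwidth for the two classes, is
$$\hat g(y)=\frac{\sum_i Z_iK_h(y-Y_i)}{\sum_iK_h(y-Y_i)}.$$
It takes any fixed value in $[0,1]$ where the ratio is undefined.

**Definition (memoryless kernel).** $K$ is *memoryless* if it is the density of $L_T$, where $(L_s)$ is a symmetric Lévy process and $T$ is an independent standard exponential variable. Equivalently,
$$\widehat K=\frac1{1+\psi},\qquad\text{where }\ \mathbb Ee^{i\langle\omega,L_s\rangle}=e^{-s\psi(\omega)}.$$

These are the symmetric geometrically infinitely divisible densities [12]. Taking $\psi(\omega)=\omega^2$ gives the Laplace kernel $\frac12e^{-|x|}$. A bounded memoryless kernel has a continuous version (Lemma 7.1), and we always use that version.

### 2.1 Calibration and Discrimination Measures

The measures below are population quantities of a map $g$. For $\hat g$ they are random, and an outer $\mathbb E$ averages over the calibration set.

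With the ten bins $B_1=[0,0.1],\dots,B_{10}=(0.9,1]$, the expected calibration error is
$$ECE(g)=\sum_i\big|\mathbb E[(Z-g(Y))\mathbf 1\{g(Y)\in B_i\}]\big|.$$
The maximum calibration error (MCE) and the unbinned ECE are at least as large.

Let $H(x)=\mathbf 1\{x>0\}+\frac12\mathbf 1\{x=0\}$, and let $Y^1$ and $Y^0$ be independent scores of a positive and a negative instance. Then
$$AUC(g)=\mathbb EH\big(g(Y^1)-g(Y^0)\big),\qquad AUC\_Loss=AUC(\mathrm{id})-AUC(\hat g).$$

If acting costs $t\in(0,1)$ and earns $Z$, the *net benefit* of following $g$ is
$$NB_t(g)=\mathbb E[(Z-t)\mathbf 1\{g(Y)>t\}].$$
The accuracy of the classifier $\mathbf 1\{g>\frac12\}$ is $\mathbb P(Z=0)+2NB_{1/2}(g)$.

Finally, $AUC_h^*$ and $NB^*_{t,h}$ denote the best AUC and net benefit attainable by *any* measurable function of the blurred score $\tilde Y$.

## 3 Calibration Theorems

The first theorem says that memoryless noise can always be removed at prediction time.

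**Theorem 3.1.** *Let $K$ be a memoryless kernel on $\mathbb R^d$. Let $Y\in\mathbb R^d$, let $Z$ take finitely many values, and let $\ell$ be a bounded loss. Suppose $a^*$ minimizes $\mathbb E\ell(a(\tilde Y),Z)$ over measurable rules $a$. Assume that $Y$ has a density, or that $Y$ has finite support and $a^*$ is constant near each support point. Then*
$$\mathbb E\ell(a^*(Y),Z)\le\mathbb E\ell(a^*(\tilde Y),Z).$$

*Proof.* For $p\in(0,1)$, let $\zeta$ be an independent variable distributed as $hL_{pT}$. The identity
$$\frac1{1+\psi}=\frac1{1+p\psi}\Big(p+\frac{1-p}{1+\psi}\Big)$$
says that the law of $h\xi$ is the mixture, with weights $p$ and $1-p$, of the laws of $\zeta$ and $h\xi+\zeta$. So the minimum risk $\mathcal R=\mathbb E\ell(a^*(\tilde Y),Z)$ satisfies
$$\mathcal R=p\,\mathbb E\ell(a^*(Y+\zeta),Z)+(1-p)\,\mathbb E\ell(a^*(\tilde Y+\zeta),Z).$$
The last expectation is an average of risks of rules based on $\tilde Y$, so it is at least $\mathcal R$. Hence $\mathbb E\ell(a^*(Y+\zeta),Z)\le\mathcal R$.

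Now let $p\to0$, so that $\zeta\to0$ in probability. If $Y$ has a density, then $(Y+\zeta,Z)\to(Y,Z)$ in total variation. In the other case, $a^*(Y+\zeta)=a^*(Y)$ with probability tending to one. ∎

The next theorem carries this over to finite samples. It concerns the estimator $\hat g$ itself, with no rounding or added noise.

**Theorem 3.2.** *Let $K$ be a bounded memoryless kernel on $\mathbb R$. For every distribution of $(Y,Z)$, every $h\in(0,1]$ and every $t\in(0,1)$,*
$$\mathbb E\,NB_t(\hat g)\ \ge\ NB^*_{t,h}-\frac{C}{\sqrt{\rho Nh}},\qquad\quad \mathbb E\,AUC(\hat g)\ \ge\ AUC^*_h-\frac{C}{\sqrt{\rho Nh}}-\frac{C\kappa}{\rho^2}.$$
*Here $C$ depends only on $K$, and $\kappa=\mathbb EK((Y-Y')/h)/K(0)$ for an independent copy $Y'$ of $Y$. On $\mathcal P_M$ we have $\kappa\le Mh/K(0)$.*

*Proof.* See Sections 7.2 and 7.3. ∎

Our main result is that no other kernel has a comparable guarantee, even a very weak one.

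**Theorem 3.3.** *Let $K$ be a bounded kernel on $\mathbb R$, let $(h_N)$ be admissible, and let $M\ge1$. The following are equivalent. Each $o(1)$ is uniform over the distributions and parameters named.*

- *(a) $K$ is memoryless.*
- *(b) AUC is preserved: $\mathbb E\,AUC\_Loss\le o(1)$ on $\mathcal P_M$.*
- *(c) No cut-off on the raw score is better: $\mathbb E\,NB_t(\hat g)\ge\mathbb E[(Z-t)\mathbf 1\{Y>\theta\}]-o(1)$ on $\mathcal P_M$, for all $t\in(0,1)$ and $\theta\in\mathbb R$.*
- *(d) Always answering $0$ is not more accurate: $\mathbb E\,NB_{1/2}(\hat g)\ge-o(1)$ on $\mathcal P_M$.*
- *(e) High predictions are not overconfident: $\mathbb E[(Z-\hat g(Y))\mathbf 1\{\hat g(Y)>t\}]\ge-o(1)$ on $\mathcal P_1$, for all $t\in(0,1)$.*

*If $K$ is not memoryless, then for all large $N$ there is a distribution in $\mathcal P_1$ on which (b)–(e) all fail by a positive constant depending only on $K$.*

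*Proof.* See Section 7.4. ∎

The bad distribution changes with $N$. For a consistent rule this is unavoidable.

Statement (e) is a one-sided form of calibration. The two-sided bounds of [1] extend to no kernel.

**Theorem 3.4.** *For every kernel on $\mathbb R$ and every admissible bandwidth sequence,*
$$\liminf_{N\to\infty}\ \sup_{\mathcal P_1}\ \mathbb E\,ECE(\hat g)\ \ge\ 1/\pi .$$

*Proof.* See Section 7.5. ∎

This does not follow from the impossibility theorem of [3], which concerns injective maps.

Together, these theorems answer the question of [1] for admissible bandwidths. The AUC guarantee carries over to KDE exactly for memoryless kernels. The ECE and MCE guarantees never carry over, and their one-sided form does so exactly for memoryless kernels.

## 4 Calibration Methods

**Choice of kernel.** The Lévy–Khintchine formula gives $0\le\psi(\omega)\le C(1+|\omega|^2)$. Every memoryless kernel therefore satisfies
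$$\widehat K(\omega)\ge\frac{1}{C(1+|\omega|^2)}.\tag{1}$$
This excludes the Gaussian, logistic and hyperbolic secant kernels. By Lemma 7.1, a bounded memoryless kernel is positive everywhere. This excludes the boxcar, Epanechnikov and tricube kernels. So all four kernels named in [1] fail.

The simplest valid choice is the Laplace kernel. Applying it to ranks, which is the analogue of using equal-frequency bins, removes the density assumption. Let $G$ be the empirical distribution function of $N$ additional, independent, unlabeled scores. Break ties by attaching an independent uniform variable to every score, which leaves the AUC of the raw score unchanged. Then run KDE calibration on $U=G(Y)$ with the Laplace kernel and $h=N^{-1/3}$.

**Corollary 4.1.** *For every distribution of $(Y,Z)$, this method has expected AUC loss at most $C\rho^{-2}N^{-1/3}$. For every $t$, its expected net benefit is at least that of the best cut-off on $Y$, minus $C\rho^{-1/2}N^{-1/3}$. The constant $C$ is absolute.*

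*Proof.* Fix $\theta$. If $|G(Y)-G(\theta)|\le s$, then among $N+1$ exchangeable scores, $Y$ is one of the $\lfloor sN\rfloor+1$ nearest to $\theta$ on its side. This has probability at most $2s+2/N$. Taking $\theta=Y'$ gives the same bound for $\mathbb P(|U-U'|\le s)$, and hence $\mathbb E\kappa\le2h+2/N$.

The rule $\{U+h\xi>G(\theta)\}$ agrees with $\{Y>\theta\}$ unless $|U-G(\theta)|\le h|\xi|$. Two blurred ranks are ordered like the two scores unless $|U-U'|\le h|\xi-\xi'|$. Both events have probability $O(h+1/N)$, and conditioning on two labels costs at most a factor $\rho^{-2}$. Now apply Theorem 3.2 conditionally on $G$. ∎

**Several classes.** Let $Y\in[0,1]^d$ and $Z\in\{1,\dots,c\}$ with $c\ge2$. Define $\hat g_z$ by using $\mathbf 1\{Z_i=z\}$ in place of $Z_i$. In multi-class calibration, $d=c-1$ and $Y$ lists the first $d$ predicted probabilities. The result below also covers the kernel rule applied to arbitrary features.

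A loss $\ell(g,z)$ is *proper* if its expectation is minimized by reporting the true label distribution. For a family $\mathcal F$ of maps from $[0,1]^d$ to the probability simplex, put
$$\mathrm{Regret}(g,\mathcal F)=\sup_\ell\ \sup_{f\in\mathcal F}\ \mathbb E\big[\ell(g(Y),Z)-\ell(f(Y),Z)\big],$$
where $\ell$ ranges over the proper losses that are 1-Lipschitz in the $\ell_1$ norm.

**Theorem 4.2.** *Let $K$ be any kernel on $\mathbb R^d$ and let $(h_N)$ be admissible.*

1. *If $K$ is memoryless and $\mathcal F$ is totally bounded in $L^1([0,1]^d)$, then $\mathbb E\,\mathrm{Regret}(\hat g,\mathcal F)\to0$ uniformly over all distributions in which $Y$ has a density bounded by $M$.*
2. *If $K$ is not memoryless, there are distributions with $Y$ uniform on a fixed cube for which $\liminf_N\mathbb E\,\mathrm{Regret}(\hat g,\{f\})>0$. Here $f$ can be taken to be a constant or, when $d=c-1$, the uncalibrated classifier.*
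3. *Memoryless kernels exist in every dimension. For $d\ge2$, each of them is unbounded in every neighborhood of the origin.*

*Proof.* See Section 7.6. ∎

So a kernel rule either competes with every totally bounded family, including every class of finite VC dimension, or fails to compete with a single constant.

A valid kernel in any dimension is a Gaussian with exponentially distributed variance:
$$K(x)=\int_0^\infty e^{-s}(4\pi s)^{-d/2}e^{-|x|^2/4s}\,ds.\tag{2}$$
For $d\ge2$ it tends to infinity at the origin, so $\hat g$ interpolates the calibration labels. Singular kernels were known to be compatible with consistency and with optimal rates [18, 19]. Theorem 4.2 shows that, for a worst-case guarantee, the singularity is necessary.

**Choice of bandwidth.** The counterexamples of Theorems 3.3 and 3.4 also apply to Silverman's rule, which is used in [1]; see the remark after Lemma 7.2. One might hope to rescue other kernels by cross-validation. The next theorem, for the binary problem, shows that an exponential gap remains even when the bandwidth is chosen with knowledge of the distribution.

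**Theorem 4.3.** *Let $K$ be a bounded kernel on $\mathbb R$ that is nonincreasing in $|x|$ and has a finite first moment.*

1. *If $K$ is memoryless and $h=N^{-1/3}$, then $\mathbb E\,\mathrm{Regret}(\hat g,\{\mathrm{id}\})=O(N^{-1/3}\log N)$ uniformly on $\mathcal P_M$.*
2. *Otherwise there is $c_K>0$ such that, for each $\alpha\in(0,\frac12)$ and all large $N$, some distribution in $\mathcal P_1$ has*
$$\mathbb E\inf_{N^{\alpha-1}\le h\le N^{-\alpha}}\mathrm{Regret}(\hat g_h,\{\mathrm{id}\})\ \ge\ \frac{c_K}{\log^3N}.$$

*Proof.* See Section 7.7. ∎

## 5 Worked Examples

For the boxcar and Gaussian kernels the failure can be total. In both examples $Y$ is uniform, $(h_N)$ is admissible, and $\eta(y)=\frac12+s(y/h)$ for a periodic function $s$ of mean zero. The raw score then has AUC tending to $\frac12$. By Lemma 7.2, $\hat g(Y)-\frac12-(K*s)(Y/h)\to0$ in probability.

**Boxcar kernel.** Let $K=\mathbf 1_{[-1/2,1/2]}$ and $s(x)=\frac12\operatorname{sgn}\cos3\pi x$. The window covers one and a half periods, so
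$$(K*s)(x)=-\int_{x-1/6}^{x+1/6}s(v)\,dv .$$
Almost everywhere, this has the opposite sign to $s(x)$. The labels are noiseless, yet the accuracy and the AUC of $\hat g$ both tend to $0$. The same effect is known in optics as contrast reversal.

**Gaussian kernel.** Here $\widehat K>0$, so no single frequency is reversed. Fix a small $\epsilon>0$. By Runge's theorem, applied to $-2/w$ on an arc of the unit circle, there is $F(x)=\sum_{j=1}^Ja_je^{-ijx}$ with $|F(x)+2|\le\epsilon$ for $|x|\le\pi(1-\epsilon)$. For a large integer $\omega$, put
$$s(x)=\frac{1-\epsilon}2\Big[\operatorname{sgn}\cos\omega x+\frac4\pi\operatorname{Re}\sum_{j=1}^Ja_j\frac{\widehat K(\omega)}{\widehat K(\omega-j)}e^{i(\omega-j)x}\Big].$$
The ratios tend to $0$ as $\omega\to\infty$, so $|s|\le\frac12$ for large $\omega$. The Fourier series of the square wave gives, uniformly in $x$ as $\omega\to\infty$,
$$(K*s)(x)=\frac{2(1-\epsilon)}\pi\widehat K(\omega)\Big[\operatorname{Re}\big(e^{i\omega x}(1+F(x))\big)+o(1)\Big].$$
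Fix $\omega$ large. On the arc, the bracket is within $2\epsilon$ of $-\cos\omega x$. So $K*s$ and $s$ have opposite signs outside a fraction $O(\epsilon)$ of the period, while $|s|\ge\frac12-O(\epsilon)$ almost everywhere. The limiting accuracy and AUC of $\hat g$ are therefore $O(\epsilon)$.

These are worst-case constructions, and the second needs very large samples. They are consistent with the similar behavior of different kernels on the data sets of [1].

## 6 Conclusion

We have shown that kernel calibration preserves discrimination in the worst case exactly when the kernel is memoryless. For two classes, the Laplace kernel on ranks has explicit distribution-free guarantees. For three or more classes, the kernel must be singular. No kernel attains two-sided calibration uniformly with an admissible bandwidth, so binning keeps an advantage in that respect.

Two questions remain. For $d\ge2$, our positive result covers Lipschitz proper losses, and we have not proved it for the accuracy or the AUC of the unrandomized rule. It would also be interesting to characterize in the same way smoothers whose weights depend on the labels.

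## 7 Appendix A

### 7.1 Preliminary Lemmas

For a bounded memoryless kernel on $\mathbb R$, write $k(x)=K(x/h)/K(0)$.

**Lemma 7.1.** *A bounded memoryless kernel on $\mathbb R$ has a continuous version, which is maximal at $0$ and has the following properties.*

1. *If $\sigma=\sum_iw_i\delta_{x_i}$ is a finite sum with real weights and $u=K_h*\sigma$, then both $\sigma\{u>0\}$ and $\sigma\{u\ge0\}$ are at least $\int u_+$.*
2. *$k(x+y)\ge k(x)k(y)$ for all $x,y$. In particular, $k>0$ everywhere.*

*Proof.* Let $\varphi_\epsilon$ be the centered Gaussian density with covariance $\epsilon^2I$. In any dimension,
$$\int K\varphi_\epsilon=(2\pi)^{-d}\int\widehat K(\omega)e^{-\epsilon^2|\omega|^2/2}\,d\omega.\tag{3}$$
Since $K$ is bounded and $\widehat K\ge0$, monotone convergence shows that $\widehat K$ is integrable. Fourier inversion gives the first claim.

For part 1, suppose first that $u(x_i)\neq0$ for all $i$. Let $(Y,Z)=(x_i,\operatorname{sgn}w_i)$ with probability proportional to $|w_i|$. Use the actions $a\in\{0,1\}$ and the loss $-aZ$. The rule $\mathbf 1\{u>0\}$ is optimal for $\tilde Y$ and is constant near each $x_i$. Theorem 3.1 then gives $\sigma\{u>0\}\ge\int u_+$.

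In general, replace every $w_i$ by $w_i-\epsilon$, or every $w_i$ by $w_i+\epsilon$. This moves each $u(x_i)$ strictly down, or strictly up. Letting $\epsilon\downarrow0$ gives the two inequalities.

For part 2, take $\sigma=k(y)\delta_0-\delta_{-y}$. Then $u(x)$ is a positive multiple of $k(y)k(x)-k(x+y)$, and $u(0)=0$. Hence $\sigma\{u>0\}\le0$, and part 1 forces $u\le0$. Finally, $k(x)\ge k(x/j)^j>0$ for large $j$. ∎

The next lemma holds for any $d$ and any number of classes. Let $Y\in[0,1]^d$ have density $p=\sum_zp_z\le M$, where $p_z$ is the part carried by label $z$. Put
$$q_z=K_h*p_z,\qquad \hat q_z=\frac1N\sum_i\mathbf 1\{Z_i=z\}K_h(\cdot-Y_i),\qquad \varepsilon=\inf_{A>0}\Big[\sqrt{\frac{MA}{Nh^d}}+2M\int(K-A)_+\Big].$$
Along an admissible sequence, $\varepsilon\to0$. If $K$ is bounded, $\varepsilon=O((Nh^d)^{-1/2})$.

**Lemma 7.2.**

1. *Let $K$ be any kernel. Let $Y$ be uniform on a fixed cube $\Omega$, and let a binary label have regression function $\eta$, extended measurably in any way to a map $\mathbb R^d\to[0,1]$. Then $\mathbb E|\hat g(Y)-(K_h*\eta)(Y)|\le C(\varepsilon+b(h))$.*
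2. *Let $K$ be memoryless, and let $g=q/\sum_zq_z$ be the conditional label distribution given $\tilde Y$. For small $h$ and $\varepsilon\le1$, we have $\mathbb E\|\hat g(Y)-g(Y)\|_1\le C\varepsilon\log(e/\varepsilon)$.*

*Proof.* Split $K=\min(K,A)+(K-A)_+$. Bounding the variance for the first part and the mean for the second gives $\mathbb E|\hat q_z(x)-q_z(x)|\le\varepsilon$ for every $x$. Also, for a nonnegative vector $v$ and a probability vector $w$,
$$\big\|v/\|v\|_1-w\big\|_1\le2\|v-w\|_1.\tag{4}$$
If $v=0$, this holds with any probability vector in place of $v/\|v\|_1$.

For part 1, apply (4) to $v=|\Omega|\hat q$ and $w=(K_h*\eta,\,1-K_h*\eta)$. This gives
$$|\hat g-K_h*\eta|\le|\Omega|\,\|\hat q-q\|_1+1-K_h*\mathbf 1_\Omega.\tag{5}$$
The mean of $1-K_h*\mathbf 1_\Omega$ over $\Omega$ is $\mathbb P(\tilde Y\notin\Omega)\le Cb(h)$.

For part 2, let $f=p\,\mathbf 1\{K_h*p\le\delta\}$ and let $\chi$ be the indicator of $[-1,2]^d$. For small $h$, we have $K_h*\chi\ge\frac12$ on $[0,1]^d$. Since $\widehat K\ge0$, the Cauchy–Schwarz inequality gives
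$$\tfrac14\Big(\int f\Big)^2\le\langle f,K_h*\chi\rangle^2\le\langle f,K_h*f\rangle\,\langle\chi,K_h*\chi\rangle\le3^d\delta\int f.$$
Hence $\mathbb P((K_h*p)(Y)\le\delta)\le4\cdot3^d\delta$. By (4),
$$\mathbb E\|\hat g(Y)-g(Y)\|_1\le\mathbb E\min\Big(2,\frac{C\varepsilon}{(K_h*p)(Y)}\Big)\le\int_0^2\min\Big(1,\frac{C\varepsilon}s\Big)ds\le C\varepsilon\log\frac e\varepsilon.\qquad∎$$

**Remark.** Changing the bandwidth from $h$ to $h'$ changes $\hat q$ by at most $\|K_h-K_{h'}\|_{L^1}$ in $L^1$. So, by (5), the convergence in part 1 persists for a data-dependent bandwidth $h'$ with $h'/h_N\to1$ in probability. Silverman's rule on uniform scores is of this kind.

Call a real trigonometric polynomial on $\mathbb R^d$ a *wave* if it is periodic under a full-rank lattice. Write $\langle\cdot\rangle$ for the average over one period. The zero set of a nonconstant wave has measure zero.

**Lemma 7.3.** *If a kernel $K$ on $\mathbb R^d$ is not memoryless, there is a wave $s$ with $|s|\le\frac14$ such that $u=K*s$ is nonconstant and $\langle s\mathbf 1\{u>0\}\rangle=-\gamma<0$.*

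*Proof.* Suppose there is no such wave. By scaling, $\langle s\mathbf 1\{K*s>0\}\rangle\ge0$ for every wave $s$ with $K*s$ nonconstant. This yields a maximum principle:

$(*)$ *If $u=K*s$ vanishes on the period lattice of $s$ and is negative elsewhere, then $s(0)\ge0$.*

Indeed, as $\delta\downarrow0$, the nonempty open set $\{K*(s+\delta)>0\}=\{u>-\delta\}$ shrinks to the lattice. If $s(0)<0$, then $s+\delta$ is eventually negative on this set, which is a contradiction.

Next we show that $\widehat K$ has no zero. Suppose $\widehat K(\omega)=0$. Choose a basis $\omega_1,\dots,\omega_d$ of vectors so short that $\widehat K(\omega_j)>0$, with $\omega$ an integer multiple of $\omega_1$. Put
$$s(x)=\sum_j\big(\cos\langle\omega_j,x\rangle-\widehat K(\omega_j)\big)-d\cos\langle\omega,x\rangle.$$
Then $u=\sum_j\widehat K(\omega_j)(\cos\langle\omega_j,x\rangle-1)$ and $s(0)<0$, contrary to $(*)$.

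So $\psi=1/\widehat K-1$ is real, even and continuous, with $\psi(0)=0$. Take a positive integer $Q$, finitely many frequencies $\omega_j\in Q^{-1}\mathbb Z^d$, and complex numbers $c_j$ with $\sum_jc_j=0$. For $\epsilon>0$, let
$$u(x)=-\Big|\sum_jc_je^{i\langle\omega_j,x\rangle}\Big|^2+\epsilon\sum_{l=1}^d\big(\cos(x_l/Q)-1\big).$$
Define $s$ by multiplying the coefficient of $u$ at each frequency $\omega$ by $1+\psi(\omega)$. Then $K*s=u$, and $(*)$ gives
$$0\le s(0)=-\sum_{j,l}c_j\bar c_l\,\psi(\omega_j-\omega_l)+\epsilon\sum_l\psi(e_l/Q).$$
Let $\epsilon\to0$. By continuity, $\sum_{j,l}c_j\bar c_l\psi(\omega_j-\omega_l)\le0$ for arbitrary frequencies in $\mathbb R^d$.

By Schoenberg's theorem [14, §7], this property implies that $e^{-t\psi}$ is positive definite for every $t>0$. By Bochner's theorem, these functions are the characteristic functions of a symmetric Lévy process. Thus $K$ is memoryless, which is a contradiction. ∎

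We also use the following published result.

**Kolmogorov–Rogozin inequality** [20]. *Let $X_1,\dots,X_N$ be i.i.d., and suppose every closed interval of length $\lambda$ has probability at most $1-\beta$ under their law. Then their sum lies in any given closed interval of length $\lambda$ with probability at most $C/\sqrt{N\beta}$, where $C$ is absolute.*

### 7.2 Net Benefit Bound Proof

Choose $r\in(0,1]$ such that $K(x)\ge\frac34K(0)$ for $|x|\le r$. Call the intervals $[jrh,(j+1)rh)$ *cells*. At most $2/(rh)$ cells meet $[0,1]$, and $k(x-x')\ge\frac34$ whenever $x$ and $x'$ share a cell.

Let $(Y_0,Z_0)$ be the test instance, and put
$$\sigma=\frac1{N+1}\sum_{i=0}^N(Z_i-t)\delta_{Y_i},\qquad u=K_h*\sigma.$$
The rule $\{\tilde Y\in A\}$ has net benefit $\int_A\mathbb Eu$. So exchangeability, Lemma 7.1 and Jensen's inequality give
$$\mathbb E[(Z_0-t)\mathbf 1\{u(Y_0)>0\}]=\mathbb E\,\sigma\{u>0\}\ge\mathbb E\int u_+\ge\int(\mathbb Eu)_+=NB^*_{t,h}.$$

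Let $S=\sum_{i=1}^N(Z_i-t)k(Y_0-Y_i)$ and $w=|Z_0-t|$. The event $\hat g(Y_0)>t$ is $\{S>0\}$, and the event $u(Y_0)>0$ is $\{S+Z_0-t>0\}$. Therefore
$$\mathbb E\,NB_t(\hat g)\ge NB^*_{t,h}-\mathbb P(|S|\le w).$$

Condition on $(Y_0,Z_0)$, and let $\mu$ be the probability of its cell–label pair. Multiply the terms of $S$ by $\operatorname{sgn}(Z_0-t)$. Each term is then at least $3w/4$ with probability at least $\mu$, and at most $0$ with probability at least $\rho$. The Kolmogorov–Rogozin inequality, with $\lambda=w/2$ and $\beta=\mu\rho$, bounds the conditional probability of $|S|\le w$ by $C/\sqrt{N\mu\rho}$.

There are at most $4/(rh)$ cell–label pairs, so $\mathbb E\mu^{-1/2}\le\sqrt{4/(rh)}$ by Cauchy–Schwarz. This proves the first inequality of Theorem 3.2. ∎

### 7.3 AUC Bound Proof

We first add the two test instances to the calibration set, and then remove them one at a time.

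#### First Part: Comparing ROC Curves

Let $A_1$ and $A_0$ be finitely supported probability measures. Put $q_z=K_h*A_z$, which is positive, and $\Lambda=q_1/q_0$. We claim that for every measurable $f$,
$$\iint H(\Lambda(a)-\Lambda(b))\,A_1(da)A_0(db)\ \ge\ \iint H(f(a)-f(b))\,q_1(a)q_0(b)\,da\,db.\tag{6}$$
Each side is the area under an ROC curve, with ties interpolated linearly.

For $\lambda>0$, let $W(\lambda)=\int(q_1-\lambda q_0)_+$. Every randomized test between $q_0$ and $q_1$, with false and true positive rates $(x,y)$, satisfies $y\le\lambda x+W(\lambda)$. So the ROC curve on the right of (6) lies on or below each of these lines.

The curve on the left is a polygon, with one edge for each value $\lambda$ taken by $\Lambda$ on the supports. That edge joins $(A_0\{\Lambda>\lambda\},A_1\{\Lambda>\lambda\})$ to $(A_0\{\Lambda\ge\lambda\},A_1\{\Lambda\ge\lambda\})$. By Lemma 7.1 with $\sigma=A_1-\lambda A_0$, both endpoints lie on or above the line $y=\lambda x+W(\lambda)$. Hence the whole edge does, and (6) follows.

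#### Second Part: Adding the Test Instances

Condition on the numbers $m,n\ge1$ of positive and negative calibration instances. Call their scores $a_1,\dots,a_m$ and $b_1,\dots,b_n$. Let $a_0$ and $b_0$ be a positive and a negative test score. Put
$$F_1=\sum_{i=1}^mk(\cdot-a_i),\quad F_0=\sum_{j=1}^nk(\cdot-b_j),\quad F_1^+=F_1+k(\cdot-a_0),\quad F_0^+=F_0+k(\cdot-b_0).$$
For functions $F,F'$, let $D(F,F')=F(a_0)F'(b_0)-F(b_0)F'(a_0)$. Since $\hat g=F_1/(F_1+F_0)$, we have $\mathbb E\,AUC(\hat g)=\mathbb EH(D(F_1,F_0))$.

Apply (6) to the empirical measures of $a_0,\dots,a_m$ and $b_0,\dots,b_n$, and take expectations. By exchangeability within each class, the left side becomes $\mathbb EH(D(F_1^+,F_0^+))$. The right side becomes the AUC of $f(\tilde Y)$. Hence
$$\mathbb EH(D(F_1^+,F_0^+))\ge AUC_h^*.\tag{7}$$

#### Third Part: Removing a Test Instance

Let $F$ be either $F_0$ or $F_0^+$. We show that
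$$\mathbb E\big[H(D(F_1^+,F))-H(D(F_1,F))\big]\le C\Big(\frac\kappa{\rho^2}+\frac1{nh}+\frac1{\sqrt{mh}}\Big).\tag{8}$$
Put
$$R=\frac{F(a_0)}{F(b_0)},\qquad X(x)=k(a_0-x)-R\,k(b_0-x),\qquad S=\sum_{i=1}^mX(a_i).$$
Then $D(F_1,F)=F(b_0)S$ and $D(F_1^+,F)=F(b_0)(S+X(a_0))$. Since $X(a_0)\le1$, the left side of (8) is at most $\mathbb P(-1\le S\le0)$.

Let $n_j$ be the number of the points $b_0,\dots,b_n$ that lie in the cell of $b_j$. We exclude three events, each determined by $a_0,b_0,\dots,b_n$.

*Event 1: $n_0=1$.* By exchangeability, its probability is at most $2/(rh(n+1))$.

*Event 2: $n_0\ge2$ and $R\,k(a_0-b_0)>3/16$.* If $n_0\ge2$, then $F(b_0)\ge\frac34(n_0-1)\ge\frac38n_0$, so $R\le\frac83F_0^+(a_0)/n_0$. By Lemma 7.1, any translate of $k$ varies by a factor of at most $4/3$ on a cell. Therefore
$$\sum_{j=0}^n\frac{k(a_0-b_j)}{n_j}\le\sum_{\text{cells }I}\ \sup_{x\in I}k(a_0-x)\le\frac4{3rh}\int k=\frac4{3rK(0)}.$$
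The quantity $F_0^+(a_0)$ is symmetric in $b_0,\dots,b_n$, so exchangeability gives
$$\mathbb E\,\frac{F_0^+(a_0)\,k(a_0-b_0)}{n_0}\le C\,\frac{\mathbb EF_0^+(a_0)}{n+1}=C\,\mathbb Ek(a_0-b_0)\le\frac{C\kappa}{\rho^2}.$$
By Markov's inequality, Event 2 has probability at most $C\kappa/\rho^2$.

*Event 3: $\mathbb E[k(a_0-a_1)\mid a_0]>1/8$.* By Markov's inequality, its probability is at most $8\kappa/\rho^2$.

Now condition on $a_0,b_0,\dots,b_n$ outside these events. The variables $X(a_1),\dots,X(a_m)$ are i.i.d. Let $\mu$ be the probability that $a_1$ falls in the cell of $a_0$. On that cell,
$$X\ge\tfrac34-\tfrac43R\,k(a_0-b_0)\ge\tfrac12.$$
On the other hand, $X(a_1)\le k(a_0-a_1)\le\frac14$ with probability at least $\frac12$. The Kolmogorov–Rogozin inequality, with $\lambda=1/8$ and $\beta=\mu/2$, bounds the conditional probability of $-1\le S\le0$ by $C/\sqrt{m\mu}$. As before, $\mathbb E\mu^{-1/2}\le\sqrt{2/(rh)}$. This proves (8).

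Starting from (7), use (8) to replace $F_1^+$ by $F_1$. Then use it with the classes interchanged, which leaves $D$ unchanged, to replace $F_0^+$ by $F_0$. Since AUC lies in $[0,1]$, we obtain
$$AUC_h^*-\mathbb E[AUC(\hat g)\mid m,n]\le C\Big(\frac\kappa{\rho^2}+\frac1{\sqrt{(m+1)h}}+\frac1{\sqrt{(n+1)h}}\Big).$$
This bound is trivial when $m=0$ or $n=0$. The counts are binomial, so $\mathbb E\frac1{m+1}$ and $\mathbb E\frac1{n+1}$ are at most $\frac1{\rho N}$. Jensen's inequality completes the proof of Theorem 3.2. ∎

### 7.4 Characterization Proof

**Sufficiency.** Assume (a). On $\mathcal P_M$, blurring changes the order of a positive and a negative score with probability at most
$$\rho^{-2}\,\mathbb P\big(|Y-Y'|\le h|\xi-\xi'|\big)\le CMb(h).$$
It moves a score across $\theta$ with probability at most $Mb(h)$. So Theorem 3.2 gives (b) and (c). Statement (d) is the case $t=\frac12$, $\theta=1$ of (c).

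For (e), extend $\eta$ by the value $t$ outside $[0,1]$. By Lemma 7.2,
$$NB^*_{t,h}=\int(K_h*\eta-t)_+\ge\mathbb E(\hat g(Y)-t)_+-o(1).$$
The quantity in (e) equals $\mathbb E\,NB_t(\hat g)-\mathbb E(\hat g(Y)-t)_+$, so Theorem 3.2 applies.

**Necessity.** Suppose $K$ is not memoryless, and take $s,u,\gamma$ from Lemma 7.3. Note that $\gamma\le\frac14$. Let $Y$ be uniform, and let
$$\eta(y)=\tfrac12+s(y/h)\,\mathbf 1\{y\le\gamma\}.$$
This distribution lies in $\mathcal P_1$. The points $Y$ and $\tilde Y$ lie on opposite sides of $\gamma$ with probability at most $b(h)$. So Lemma 7.2 gives
$$\hat g(Y)-\tfrac12-u(Y/h)\mathbf 1\{Y\le\gamma\}\to0\quad\text{in probability}.$$
Given $Y\le\gamma$, the law of $Y/h$ modulo the period tends to the uniform law in total variation. Since $u\neq0$ almost everywhere,
$$\mathbb E\,NB_{1/2}(\hat g)\to\gamma\,\langle s\mathbf 1\{u>0\}\rangle=-\gamma^2.$$
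So (c) and (d) fail. Statement (e) fails too, because at $t=\frac12$ its left side is at most $\mathbb E\,NB_{1/2}(\hat g)$.

For (b), antisymmetry gives the identity
$$\Gamma(g):=\mathbb E\big[(\eta(Y)-\tfrac12)\operatorname{sgn}(g(Y)-g(Y'))\big]=\mathbb P(Z=1)\,\mathbb P(Z=0)\,(2AUC(g)-1).$$
Split the pairs $(Y,Y')$ into three groups.

- Pairs with $Y>\gamma$ contribute nothing.
- Pairs with $Y,Y'\le\gamma$ contribute at most $\gamma^2/4$ in absolute value.
- In the limit, pairs with $Y\le\gamma<Y'$ contribute $-\gamma(1-\gamma)\langle s\rangle$ to $\Gamma(\mathrm{id})$, and $\gamma(1-\gamma)\langle s\operatorname{sgn}u\rangle$ to $\mathbb E\Gamma(\hat g)$.

Since $\langle s(1+\operatorname{sgn}u)\rangle=-2\gamma$,
$$\liminf_N\big(\Gamma(\mathrm{id})-\mathbb E\Gamma(\hat g)\big)\ge2\gamma^2(1-\gamma)-\gamma^2/2\ge\gamma^2.$$
Hence $\liminf_N\mathbb E\,AUC\_Loss\ge2\gamma^2$. This proves Theorem 3.3. ∎

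### 7.5 ECE Lower Bound Proof

The function $\widehat K$ is real and continuous, equals $1$ at the origin, and vanishes at infinity. So for any $\lambda\in(0,1)$ there is $\omega\neq0$ with $\widehat K(\omega)=\lambda$. Let $Y$ be uniform and $\eta(y)=\frac12+\frac12\cos(\omega y/h)$. For large $N$, this distribution is in $\mathcal P_1$.

We have $(K_h*\eta)(y)=\frac12+\frac\lambda2\cos(\omega y/h)$. Since $\frac12$ is a bin edge, Lemma 7.2 gives
$$\mathbb E\,ECE(\hat g)\ge\mathbb E\big[(Z-\hat g(Y))\big(2\cdot\mathbf 1\{\hat g(Y)>\tfrac12\}-1\big)\big]\to\frac{1-\lambda}2\langle|\cos|\rangle=\frac{1-\lambda}\pi.$$
Letting $\lambda\downarrow0$ proves Theorem 3.4. ∎

### 7.6 Multi-class Proof

**Part 1.** Extend all $f\in\mathcal F$ by one fixed probability vector outside $[0,1]^d$. The map $g$ of Lemma 7.2 is optimal for $\tilde Y$ under every proper loss. By Theorem 3.1,
$$\mathbb E\ell(g(Y),Z)\le\mathbb E\ell(g(\tilde Y),Z)\le\mathbb E\ell(f(\tilde Y),Z).$$
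The Lipschitz property and Lemma 7.2 now give
$$\mathbb E\,\mathrm{Regret}(\hat g,\mathcal F)\le C\varepsilon\log\frac e\varepsilon+M\,\mathbb E\sup_{f\in\mathcal F}\int_{[0,1]^d}\|f(y+h\xi)-f(y)\|_1\,dy.\tag{9}$$
Translation is continuous in $L^1$, uniformly over a totally bounded family. So the last term tends to $0$ by dominated convergence.

**Part 2.** For an interval $I\subset[0,1]$, define
$$\ell_I(g,z)=-\int_I(\mathbf 1\{z=1\}-t)\,\mathbf 1\{g_1>t\}\,dt.$$
This loss is proper and 1-Lipschitz. Take $s,u,\gamma$ from Lemma 7.3. Let $Y$ be uniform on $\Omega=[0,\frac1{4d}]^d$. Let $Z=1$ with probability $\frac12+s(Y/h)$, and $Z=c$ otherwise.

Take $I=[\frac12,\frac12+\beta]$. Every $f$ with $f_1\le\frac12$ on $\Omega$ has zero loss. This includes the uncalibrated classifier and the constant uniform prediction. By Lemma 7.2,
$$\mathbb E\ell_I(\hat g(Y),Z)\to-\int_0^\beta\langle(s-\tau)\mathbf 1\{u>\tau\}\rangle\,d\tau,$$
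which is at least $\beta\gamma/2$ for small $\beta$.

**Part 3.** The kernel (2) has $\widehat K(\omega)=1/(1+|\omega|^2)$, so it is memoryless. For $d\ge2$, inequality (1) shows that the Fourier transform of a memoryless kernel is not integrable. By (3), $\int K\varphi_\epsilon\to\infty$ as $\epsilon\to0$. Outside any fixed neighborhood of the origin, $\varphi_\epsilon\to0$ uniformly. So $K$ is unbounded in that neighborhood. This proves Theorem 4.2. ∎

### 7.7 Bandwidth Proof

Part 1 of Theorem 4.3 follows from (9), because $\varepsilon=O(N^{-1/3})$ and the last term is $O(h)$.

For part 2, we place a copy of the wave of Lemma 7.3 at every scale, each at its own probability level. As $\lambda\to1$, $K_\lambda*s\to u$ uniformly, and $u\ne0$ almost everywhere. So we can fix $\beta\in(0,\gamma/12]$ such that
$$\langle(s-\tau)\mathbf 1\{K_\lambda*s>\tau\}\rangle\le-\gamma/2\qquad\text{for all }\lambda\in[1,1+\beta],\ \tau\in[0,\beta].\tag{10}$$
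Put
$$J=\Big\lceil\frac{\log N}{\log(1+\beta)}\Big\rceil,\quad\Delta=\frac1{J+1},\quad t_j=j\Delta,\quad h_j=(1+\beta)^{-j},\quad I_j=(t_{j-1},t_j].$$
Let $Y$ be uniform. On $I_j$, for $1\le j\le J$, define
$$\eta(y)=t_j+\Delta\,s(y/h_j),\qquad g_h^\circ(y)=t_j+\Delta\,(K_{h/h_j}*s)(y/h_j).$$
Set both functions equal to $1$ on $I_{J+1}$. For large $N$, this distribution is in $\mathcal P_1$. From now on, $h$ ranges over $[N^{\alpha-1},N^{-\alpha}]$.

*The estimator is close to $g_h^\circ$ for all $h$.* The points $Y$ and $\tilde Y$ fail to share an interval $I_j$ with probability $O(Jh)$. By (5),
$$\int_0^1|\hat g_h-g_h^\circ|\le E(h)+O(JN^{-\alpha}),\qquad\text{where }E(h)=\int_0^1\|\hat q-q\|_1 .$$
For each $h$, $\mathbb E\,E(h)=O(N^{-\alpha/2})$. If $h\le h'$, monotonicity of $K$ gives $K_{h'}\ge(h/h')K_h$. Hence
$$|E(h)-E(h')|\le2\|K_h-K_{h'}\|_{L^1}\le4(1-h/h').$$
A geometric grid of bandwidths with ratio $1+\log^{-4}N$ has $O(\log^5N)$ points. Summing over this grid gives
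$$\mathbb E\sup_h\int_0^1|\hat g_h-g_h^\circ|=o(\log^{-3}N).\tag{11}$$

*Each $g_h^\circ$ is worse than the raw score for some loss.* Choose $j\le J$ with $h/h_j\in[1,1+\beta)$. Let $t=t_j+\Delta\tau$ with $\tau\in[0,\beta]$. Since $|s|\le\frac14$, we have $g_h^\circ<t$ to the left of $I_j$ and $g_h^\circ>t$ to its right. So the sets $\{g_h^\circ>t\}$ and $\{y>t\}$ differ only on $I_j$ and on $(t_j,t]$. By (10), for large $N$,
$$NB_t(g_h^\circ)-NB_t(\mathrm{id})\le-\frac{\gamma\Delta^2}2+O(\Delta N^{-\alpha})+2\beta\Delta^2\le-\frac{\gamma\Delta^2}4.$$

Integrate over $t\in I=[t_j,t_j+\beta\Delta]$. Under the loss $\ell_I$ of Section 7.6, the map $g_h^\circ$ is worse than the raw score by at least $\beta\gamma\Delta^3/4$. This loss is 1-Lipschitz and $\Delta$ has order $1/\log N$, so (11) completes the proof of Theorem 4.3. ∎
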